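# The Secretary Problem with a Random Horizon: How Many Bits a Near-Optimal Strategy Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary problem with a random number $N\le n$ of candidates, the best strategy depends on the distribution $\mathbf p$ of $N$. Zhang and Jaillet showed that, for $\epsilon<0.03$, it takes $\Omega(\log\log n)$ bits in the worst case to specify a strategy whose success probability is within an additive $\epsilon$ of the optimum. We determine how far this bound can be improved.

Let $c_0=0$, $c_{k+1}=e^{c_k-1}$ and $\epsilon_k=\max_{K>k}(c_K-c_k)/K$. For every fixed $\epsilon$ strictly between $\epsilon_k$ and $\epsilon_{k-1}$, the worst-case number of bits is $k\log_2\log n+O_\epsilon(1)$. Here $\epsilon_0=1/e$, $\epsilon_1\approx0.0860$ and $\epsilon_k\sim1/(2k^2)$. Uniformly over $0<\epsilon\le1/3$ and all $n$ above an absolute constant, the number of bits is $\Theta(\min\{n,\ 1/\epsilon+\log\log n/\sqrt\epsilon\})$.

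## 1. Introduction

Online algorithms often rely on a forecast of how long the input will last. When the forecast is a whole probability distribution, it is natural to ask how much of it the algorithm uses. One way to measure this is to prepare a list of strategies in advance, and to let a party who knows the distribution name one entry. The logarithm of the shortest adequate list is the number of bits of prior information that the problem requires.

We study this quantity for the secretary problem with a random number $N$ of candidates (Presman and Sonin, 1972). The distribution $\mathbf p$ of $N$ is an arbitrary distribution on $\{1,\dots,n\}$. A list of strategies is an *$\epsilon$-menu* if, for every such $\mathbf p$, some entry has success probability within an additive $\epsilon$ of the optimum for $\mathbf p$. Write $M(n,\epsilon)$ for the smallest size of an $\epsilon$-menu, and $B(n,\epsilon)=\log_2M(n,\epsilon)$. We obtain two results.

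a) Fixed accuracy setting: $\epsilon$ is fixed and $n\to\infty$. There is an explicit sequence $1/e=\epsilon_0>\epsilon_1>\cdots$, tending to $0$, such that $M(n,\epsilon)=\Theta_\epsilon((\log n)^k)$ whenever $\epsilon_k<\epsilon<\epsilon_{k-1}$. For $\epsilon>1/e$, the menu size stays bounded.

b) Variable accuracy setting: $\epsilon$ may depend on $n$. For $0<\epsilon\le1/3$ and $n$ above an absolute constant,
$$B(n,\epsilon)=\Theta\Big(\min\Big\{n,\ \frac1\epsilon+\frac{\log\log n}{\sqrt\epsilon}\Big\}\Big),$$
with absolute implied constants.

### 1.1. Comparison with previous work

Presman and Sonin (1972) solved the problem for known $\mathbf p$, and observed that the optimal stopping set can consist of many disjoint intervals. At the other extreme, if only $N\le n$ is known, the best guaranteed success probability is of order $1/\log n$ (Abdel-Hamid et al., 1982; Hill and Krengel, 1991; Oveis Gharan and Vondrák, 2011). Menus lie between these two levels of information.

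**Description length.** The closest result is Theorem 4.3 of Zhang and Jaillet (2023), which gives $B(n,\epsilon)=\Omega(\log\log n)$ for $\epsilon<0.03$. Its proof shows that no strategy serves three widely separated deterministic horizons, and hence that $M(n,\epsilon)=\Omega(\log n)$. We know of no later improvement. That paper states no upper bound on $B$. One can be extracted from its learning algorithm, by listing the blocks that contain the samples, and it is of order $(\log\log n)^2$ for fixed $\epsilon$.

Our results show that the lower bound extends to all $\epsilon<1/e$, and to no $\epsilon>1/e$. In the original range $\epsilon<0.03$, the true menu size is at least of order $(\log n)^3$. Zhang and Jaillet give their theorem alongside a conjecture on sample complexity. Our results concern bits only.

**Advice.** The quantity $B$ is an advice complexity in the sense surveyed by Boyar et al. (2017), except that the advisor knows the input distribution and not the input. Dütting et al. (2021) study secretary problems with signals about the candidates. Kesselheim et al. (2015) ask how much entropy the arrival order must have. In both papers the number of candidates is known.

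**Borrowed ideas.** The use of geometrically spaced horizons, and of the sequence $i\lambda_i(\mathbf p)$ defined below, comes from Zhang and Jaillet. Our second lower bound perturbs the equalizing distribution of Abdel-Hamid et al. (1982), for which this sequence is constant. The deletion argument is modeled on systematic sampling (Madow, 1949). The encoding uses the standard fact that a function of bounded variation has a short description through its quantized increments.

### 1.2. Contribution

A strategy needs two kinds of information: at which scales of time to act, and what to do at those scales. We determine the cost of each.

- **Number of scales.** Locating one scale costs $\log_2\log n$ bits. We show that, apart from a bounded initial segment, every distribution can be cut down to $k$ groups of consecutive scales at a loss arbitrarily close to $\epsilon_k$. The constant is sharp, and the extremal distributions are uniform on a few widely separated horizons.
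- **Local detail.** Once the scales are located, $O(1/\epsilon)$ further bits suffice, with no logarithmic factor. We construct distributions on $O(1/\epsilon)$ points that require this many.

### 1.3. Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\log$ is the natural logarithm. The set of distributions on $[n]$ is $\Delta^{(n)}$, and $\boldsymbol\delta^{(j)}$ is the point mass at $j$. For a nonnegative vector $\mathbf r$, $|\mathbf r|$ is the sum of its entries. For a finite set, $|\cdot|$ is cardinality, and for a union of real intervals it is total length. Implied constants are absolute unless they carry a subscript.

## 2. Preliminary

### 2.1. Setup

Nature draws $N\sim\mathbf p$ and presents $N$ candidates in uniformly random order. The decision maker sees only relative ranks, decides irrevocably, and succeeds by picking the best of the $N$. A *record* is a candidate who is the best so far.

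A vector $\mathbf q\in\mathcal S=[0,1]^{\mathbb N}$ denotes the strategy that accepts a record at time $i$ with probability $q_i$. For a nonnegative vector $\mathbf r$ supported on $[n]$, put
$$U_i(\mathbf q)=\prod_{l=1}^i\Big(1-\frac{q_l}l\Big),\qquad \lambda_i(\mathbf r)=\sum_{j\ge i}\frac{r_j}j,\qquad g_i(\mathbf r)=i\lambda_i(\mathbf r),$$
$$A(\mathbf r,\mathbf q)=\sum_{i=1}^n\big(U_{i-1}(\mathbf q)-U_i(\mathbf q)\big)g_i(\mathbf r),\qquad A^*(\mathbf r)=\max_{\mathbf q\in\mathcal S}A(\mathbf r,\mathbf q).$$

We use two known facts. The success probability of $\mathbf q$ under $\mathbf p$ is $A(\mathbf p,\mathbf q)$ (Abdel-Hamid et al., 1982). Every strategy is dominated, simultaneously for all $\mathbf p$, by some $\mathbf q\in\mathcal S$ (Zhang and Jaillet, 2023, Lemma 2.1). So nothing is lost in the following definition.

**Definition 2.1.** $M(n,\epsilon)$ is the least size of a set $Q\subset\mathcal S$ such that $\max_{\mathbf q\in Q}A(\mathbf p,\mathbf q)\ge A^*(\mathbf p)-\epsilon$ for all $\mathbf p\in\Delta^{(n)}$. We set $B(n,\epsilon)=\log_2M(n,\epsilon)$.

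We will need backward induction in the following form. Proofs for this section are in Appendix A.

**Lemma 2.1.** *Let $g_1,\dots,g_n,w\ge0$. Set $W_{n+1}=w$ and $W_i=W_{i+1}+(g_i-W_{i+1})_+/i$. For every $\mathbf q$,*
$$W_1-\sum_{i=1}^n(U_{i-1}-U_i)g_i-U_nw=\sum_{i=1}^n\frac{U_{i-1}}i\Big[(g_i-W_{i+1})_+-q_i(g_i-W_{i+1})\Big].\tag{1}$$
*Hence $W_1$ is the maximum of $\sum_i(U_{i-1}-U_i)g_i+U_nw$, and it is attained by a $\{0,1\}$-valued $\mathbf q$.*

In particular, $B(n,\epsilon)\le n$.

### 2.2. A sequence of constants

For $\nu,w\ge0$, define
$$\Phi_\nu(w)=\max_{u\ge0}\,(\nu u+w)e^{-u}=\begin{cases}\nu e^{w/\nu-1},&w<\nu,\\ w,&w\ge\nu,\end{cases}\qquad \Phi=\Phi_1 .$$
To interpret this, suppose that a large horizon $j$ has probability $\nu$, and that we accept the first record in $(je^{-u},j]$. This earns about $\nu ue^{-u}$. With probability about $e^{-u}$ there is no such record, and we move on to later horizons worth $w$.

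Put
$$c_0=0,\qquad c_{k+1}=\Phi(c_k)=e^{c_k-1},\qquad \epsilon_k=\max_{K>k}\frac{c_K-c_k}K .$$
The maximizer in $\Phi(c_{k-1})$ is $s_k=1-c_{k-1}$, and $e^{-s_k}=c_k$. The first values are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $c_k$ | 0 | 0.3679 | 0.5315 | 0.6259 | 0.6879 | 0.7319 |
| maximizing $K$ | 1 | 3 | 5 | 7 | 9 | 11 |
| $\epsilon_k$ | 0.3679 | 0.0860 | 0.0401 | 0.0235 | 0.0155 | 0.0111 |

**Lemma 2.2.** *The sequence $\epsilon_k$ is strictly decreasing, $\epsilon_0=1/e$, and $2k^2\epsilon_k\to1$. For $k\ge1$,*
$$\frac1{6(k+1)^2}\le\epsilon_k\le\frac1{2k(k+1)}.$$

## 3. Fixed accuracy setting

**Theorem 3.1.** *Let $k\ge1$ and $\epsilon_k<\epsilon<\epsilon_{k-1}$. As $n\to\infty$,*
$$M(n,\epsilon)=\Theta_\epsilon\big((\log n)^k\big),\qquad\text{that is,}\qquad B(n,\epsilon)=k\log_2\log n+O_\epsilon(1).$$
*If $\epsilon>1/e$, then $M(n,\epsilon)=O_\epsilon(1)$.*

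The theorem follows at once from Propositions 3.1 and 3.3 below. The proofs for this section are in Appendix B.

By Lemma 2.2, the exponent $k$ is asymptotic to $1/\sqrt{2\epsilon}$ as $\epsilon\to0$. Also, information helps only in whole units of $\log_2\log n$ bits. With $\beta\log_2\log n$ bits, for a fixed non-integer $\beta>0$, the best achievable worst-case suboptimality tends to $\epsilon_{\lfloor\beta\rfloor}$. At a break point $\epsilon=\epsilon_k$, we show only that $M$ lies between the orders $(\log n)^k$ and $(\log n)^{k+1}$.

### 3.1. Menu lower bound

**Proposition 3.1.** *For $k\ge1$, $0<\eta\le\epsilon_{k-1}$ and $n\ge2$,*
$$M(n,\epsilon_{k-1}-\eta)\ge\Big(\frac{\eta^3\log n}8\Big)^k .$$

The hard distributions are uniform on $K$ horizons chosen from a geometric progression, and their optimal value is at least $c_K/K$. A strategy that is effective at fewer than $k$ of these horizons earns at most about $c_{k-1}/K$. A single strategy is effective at only $O(1/\eta)$ terms of the progression, so it serves few of the distributions.

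### 3.2. Keeping $k$ scales

For a finite nonnegative sequence $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$, let
$$V(\boldsymbol\mu)=\Phi_{\mu_1}\circ\cdots\circ\Phi_{\mu_m}(0).$$
This models $m$ widely separated horizons with masses $\mu_1,\dots,\mu_m$. Let $V_k(\boldsymbol\mu)$ be the maximum of $V$ over subsequences of length at most $k$, so that $V_0=0$. The following inequality is the main step in showing that Proposition 3.1 is sharp.

**Theorem 3.2.** *For every $k\ge0$ and every finite nonnegative sequence $\boldsymbol\mu$,*
$$V(\boldsymbol\mu)-V_k(\boldsymbol\mu)\le\epsilon_k|\boldsymbol\mu|.$$
*Equality holds for $K$ equal entries, where $K$ attains the maximum defining $\epsilon_k$.*

The proof distributes the $k$ windows of lengths $s_k,\dots,s_1$ at random among the horizons. In expectation, each horizon receives its success probability under the optimal strategy, less at most $\epsilon_k$. The difficulty is a horizon that needs more than one window can supply. We lengthen its window, and an invariant on the probability of not having stopped shows that later horizons can afford this.

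A general distribution is not a collection of separated atoms, so we group its mass. For $0\le j\le\log_2n$, *octave* $j$ is the set $\{2^j,\dots,2^{j+1}-1\}\cap[n]$. Given $\mathbf p$ and $\eta\in(0,1/2]$, call octave $j$ *active* if $2^j\le1/\eta$ or $g_{2^j}(\mathbf p)>\eta$. A *cluster* is the union of a maximal run of consecutive active octaves. List the clusters from left to right as $I_0,I_1,\dots,I_m$, so that $1\in I_0$.

**Proposition 3.2.** *Let $\mathbf p\in\Delta^{(n)}$, $\eta\in(0,1/2]$ and $k\ge0$. There are at most $3/\eta$ active octaves. Moreover, there is a union $I$ of $I_0$ and at most $k$ other clusters such that the restriction $\mathbf r$ of $\mathbf p$ to $I$ satisfies*
$$A^*(\mathbf r)\ge A^*(\mathbf p)-\epsilon_k-5\eta,\qquad g_i(\mathbf r)\le2\eta\quad\text{for } i\notin I .$$

### 3.3. Grid based encoding algorithm

It remains to describe a good strategy for $\mathbf r$. Algorithm 1 sends quantized values of $g(\mathbf r)$ on a grid whose density follows the mass of $\mathbf r$.

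> **Algorithm 1.** Both sides know $n$, $\eta\in(0,1/2]$ and a set $J$ of octaves. The encoder also knows $\mathbf r$.
>
> *Encoder.*
> 1. Put $G(i)=2\eta+\sum_N r_N\min\{i/N,N/i\}$, and $n_j=\lceil G(2^j)/\eta\rceil$ for $j\in J$.
> 2. Form the grid $\mathcal G=\{\lceil2^j(1+l/n_j)\rceil: j\in J,\ 0\le l<n_j\}\cap[n]$.
> 3. Send $(n_j)_{j\in J}$ and $\zeta_b=\lfloor g_b(\mathbf r)/\eta\rfloor$ for $b\in\mathcal G$.
>
> *Decoder.*
>
> 4. Put $\hat g_i=\max\{i\eta\zeta_b/b: b\in\mathcal G,\ b\ge i\}$, with $\max\emptyset=0$.
> 5. Output a maximizer $\hat{\mathbf q}$ of $\hat A(\mathbf q)=\sum_{i\le n}(U_{i-1}-U_i)\hat g_i$.

**Lemma 3.1.** *Suppose that $\mathbf r\ge0$ is supported on $[n]$, that $|\mathbf r|\le1$, and that $g_i(\mathbf r)\le2\eta$ outside the octaves in $J$. Then the message can be written with $O(|J|+1/\eta)$ bits, and $A(\mathbf r,\hat{\mathbf q})\ge A^*(\mathbf r)-5\eta$.*

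The grid is too coarse for $\hat g$ to approximate $g$ uniformly. The proof instead moves the optimal strategy slightly earlier in time, to where $\hat g$ is large enough.

**Proposition 3.3.** *There is an absolute constant $C$ such that, for all $k\ge0$, $0<\eta\le1$ and $n\ge1$,*
$$M(n,\epsilon_k+\eta)\le2^{C/\eta}(1+\log_2n)^k .$$

## 4. Variable accuracy setting

**Theorem 4.1.** *There is an absolute constant $n_0$ such that, uniformly over $n\ge n_0$ and $0<\epsilon\le1/3$,*
$$B(n,\epsilon)=\Theta\Big(\min\Big\{n,\ \frac1\epsilon+\frac{\log\log n}{\sqrt\epsilon}\Big\}\Big).$$

Beyond Section 3, we need only to show that the factor $2^{C/\eta}$ in Proposition 3.3 cannot be avoided. The proofs are in Appendix C.

**Proposition 4.1.** *For $n\ge1$ and $\epsilon>0$, let $m=\lfloor\min\{n/8,\ 1/(1600\epsilon)\}\rfloor$. Then $M(n,\epsilon)\ge e^{m/8}$.*

The hard distributions make the decision maker almost indifferent at each time in $(m,2m]$. The direction of each small preference can be chosen freely, and a good strategy must get most of them right.

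The two terms in Theorem 4.1 thus have different sources. Locating scales dominates when $\epsilon\gg(\log\log n)^{-2}$, and local detail dominates below that level. Once $\epsilon\le1/n$, listing all $2^n$ deterministic strategies is optimal up to a constant factor in the number of bits.

## 5. Conclusion

We have found the number of bits needed to specify an additively $\epsilon$-suboptimal strategy for horizons bounded by $n$. The answer is exact up to $O_\epsilon(1)$ bits for every fixed $\epsilon$ other than the break points $\epsilon_k$. It is tight up to an absolute factor for all $\epsilon\le1/3$ and large $n$. The exact order of $M(n,\epsilon_k)$ remains open, as does the analogous question when several candidates may be selected.

## Appendix A. Proof of results in Section 2

**Proof of Lemma 2.1.** We have
$$U_{i-1}W_i-U_iW_{i+1}=\frac{U_{i-1}}i\big[(g_i-W_{i+1})_++q_iW_{i+1}\big].$$
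Sum over $i$ and subtract $\sum_iU_{i-1}q_ig_i/i$ to get (1). Each bracket in (1) is nonnegative, and it vanishes for $q_i=\mathbf 1[g_i>W_{i+1}]$. ∎

**Proof of Lemma 2.2.** The $c_k$ increase strictly and stay below $1$. So the maximum defining $\epsilon_k$ is attained, and $\epsilon_{k+1}<\epsilon_k$. Since $\Phi(w)\le w+1/e$, we have $c_K\le K/e$, with equality for $K=1$. Thus $\epsilon_0=1/e$.

Put $z_j=2/(1-c_j)$. Then $z_0=2$ and $z_{j+1}=1+\coth(1/z_j)$. From $z\le\coth(1/z)\le z+1/(3z)$ we obtain
$$z_{j+1}\ge z_j+1,\qquad j+2\le z_j\le j+2+\tfrac13\log(j+1).\tag{2}$$
Consequently, for $K\ge j$,
$$c_K-c_j=\frac2{z_j}-\frac2{z_K}\ge\frac{2(K-j)}{z_j(z_j+K-j)}.\tag{3}$$
Taking $j=k$ and $K=2k$ gives $\epsilon_k\ge1/(z_k(z_k+k))$. By (2), this quantity is at least $1/(6(k+1)^2)$ and is asymptotic to $1/(2k^2)$.

For the upper bound, $e^{-d}-1+d\le d^2/2$ gives
$$c_{j+1}-c_j\le\frac2{z_j^2}\le\frac2{j+1}-\frac2{j+2}.$$
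Summing over $k\le j<K$,
$$\frac{c_K-c_k}K\le\frac2{k+1}\cdot\frac{K-k}{K^2}\le\frac1{2k(k+1)}.\qquad∎$$

## Appendix B. Proof of results in Section 3

### B.1. Windows in logarithmic time

A *window set* $\Gamma$ is a finite union of bounded real intervals. Let $h_\Gamma(x)=|\Gamma\cap(-\infty,x]|$. For $\mathbf r\ge0$ supported on $[n]$ and $w\ge0$, define
$$\Lambda(x)=\sum_{j\ge e^x}\frac{r_j}j,\qquad \tilde A(\mathbf r,\Gamma)=\int_\Gamma e^{x-h_\Gamma(x)}\Lambda(x)\,dx,$$
$$\Psi_{\mathbf r}(w)=\sup_\Gamma\big[\tilde A(\mathbf r,\Gamma)+e^{-|\Gamma|}w\big],\qquad F_{\mathbf r}(w)=\max_{\mathbf q}\big[A(\mathbf r,\mathbf q)+U_n(\mathbf q)w\big].$$
Both $\Psi_{\mathbf r}$ and $F_{\mathbf r}$ are nondecreasing, $1$-Lipschitz, and at least $w$. Also $F_{\mathbf r}(0)=A^*(\mathbf r)$.

**Lemma B.1.** $\Psi_{\mathbf r}\le F_{\mathbf r}\le\Psi_{\mathbf r}+\lambda_1(\mathbf r)$.

*Proof.* Let $L_1=(-\infty,0]$ and $L_i=(\log(i-1),\log i]$ for $i\ge2$. On $L_i$ we have $\Lambda=\lambda_i$.

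Given $\Gamma$, define $\mathbf q$ by $1-q_i/i=e^{-|\Gamma\cap L_i|}$. Then $q_i\in[0,1]$ and $U_i=e^{-h_\Gamma(\log i)}$, so $U_n\ge e^{-|\Gamma|}$. The integral over $\Gamma\cap L_i$ is at most $(U_{i-1}-U_i)g_i$. This proves the first inequality.

For the second, take a $\{0,1\}$-valued maximizer $\mathbf q$. If $q_1=1$, its value is $\lambda_1$ and we are done. Otherwise let $\Gamma$ be the union of the $L_i$ with $q_i=1$ and $i\le n$. Then $e^{-|\Gamma|}=U_n$. Each such $L_i$ contributes
$$U_{i-1}(i-1)\log\frac i{i-1}\cdot\lambda_i\ \ge\ U_{i-1}\lambda_i-(U_{i-1}-U_i)\lambda_i .$$
The terms $U_{i-1}\lambda_i$ sum to $A(\mathbf r,\mathbf q)$, and the subtracted terms sum to at most $\lambda_1$. ∎

### B.2. Proof of Proposition 3.1

Let $K\ge k$ satisfy $\epsilon_{k-1}=(c_K-c_{k-1})/K$. Then $K\le1/\eta$. Put $R=\lceil4/\eta\rceil$ and $L=\lfloor\log n/\log R\rfloor$, and note that $1<\log R\le2/\eta$. If $L<K$, then $\log n<2/\eta^2$ and the claimed bound is less than $1$. So assume $L\ge K$, in which case $L\ge(\eta\log n)/4$.

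For each $K$-subset $S\subset[L]$, let $\mathbf p^S$ be uniform on $\{R^l:l\in S\}$.

*The optimal value.* Place windows of lengths $s_K,s_{K-1},\dots,s_1$, in this order, ending at the points $\log R^l$ for $l\in S$. They are disjoint because $s_j\le1<\log R$. A window of length $u$ that is preceded by total length $h$ contributes at least $e^{-h}ue^{-u}/K$ to $\tilde A$. Since $c_j=(s_j+c_{j-1})e^{-s_j}$, these contributions sum to $c_K/K$. Lemma B.1 gives $A^*(\mathbf p^S)\ge c_K/K$.

*The value of a fixed strategy.* Fix $\mathbf q$. Put $\alpha_l=U_{R^{l-1}}$, $\beta_l=U_{R^l}$ and $y_l=\beta_l\log(\alpha_l/\beta_l)$, with $y_l=0$ if $\beta_l=0$. For $N=R^l$, summation by parts gives
$$A(\boldsymbol\delta^{(N)},\mathbf q)=\frac1N\sum_{t=0}^{N-1}(U_t-\beta_l).$$
The terms with $t<N/R$ contribute at most $1/R$. Since $U_t$ is nonincreasing and $tU_t$ is nondecreasing, the other terms satisfy $U_t\le\min\{\alpha_l,N\beta_l/t\}$. Hence
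$$A(\boldsymbol\delta^{(N)},\mathbf q)\le\frac1R+\frac1N\int_0^N\big(\min\{\alpha_l,N\beta_l/t\}-\beta_l\big)\,dt=\frac1R+y_l .$$

The $y_l$ have two properties. First, $y_l\le\alpha_l-\beta_l$, so $\sum_ly_l\le1$. Second, for $l_1<\dots<l_j$,
$$y_{l_1}+\dots+y_{l_j}\le\alpha_{l_1}c_j\le c_j .$$
This follows by induction on $j$, from $\alpha_{l_2}\le\beta_{l_1}$ and $\beta\log(\alpha/\beta)+\beta c_{j-1}\le\alpha\,\Phi(c_{j-1})$.

*Counting.* Call $l$ heavy if $y_l>\eta/2$. There are at most $2/\eta$ heavy indices. If $S$ contains fewer than $k$ of them, then
$$A(\mathbf p^S,\mathbf q)\le\frac{c_{k-1}}K+\frac\eta2+\frac\eta4<A^*(\mathbf p^S)-(\epsilon_{k-1}-\eta).$$
A uniformly random $S$ contains a given $k$-set with probability at most $(K/L)^k$. So $\mathbf q$ serves at most a fraction $(2K/(\eta L))^k\le(8/(\eta^3\log n))^k$ of the sets $S$. ∎

### B.3. Proof of Theorem 3.2

For $j\ge1$, put
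$$v_j=\frac{s_jc_j}{1-c_j}=\frac{s_j}{e^{s_j}-1},\qquad \gamma_j=\Phi(v_j)-v_j .$$
Then $c_j\le v_j<v_{j+1}<1$. Since $\Phi(v)-v$ decreases on $[0,1]$, we have $\gamma_{j+1}\le\gamma_j$.

**Lemma B.2.** *For $k\ge2$, we have $2k\gamma_k\le c_{2k}-c_k$ and $2k\gamma_{k-1}\le c_{2k}-c_{k-1}$.*

*Proof.* We use the two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996, Appendix). If $X$ takes positive values $x_0,x_1$ with probabilities $\pi,1-\pi$, then
$$\mathbb E[X\log X]-\mathbb EX\log\mathbb EX\le\pi(1-\pi)\frac{\log\pi-\log(1-\pi)}{\pi-(1-\pi)}\big(\sqrt{x_0}-\sqrt{x_1}\big)^2,$$
where the quotient equals $2$ at $\pi=1/2$. The logarithmic mean is at least the geometric mean, so the coefficient is at most $\sqrt{\pi(1-\pi)}\le1/2$.

Substituting $y=e^{-u}$ gives $\gamma_j=\max_{0<y\le1}[-y\log y-v_j(1-y)]$. The bracket is concave and vanishes at $y=c_j$ and $y=1$, so its maximum lies between these points. At $y=\pi c_j+1-\pi$, it equals the left side above with $x_0=c_j$ and $x_1=1$. Therefore, with $z=z_j$ as in Appendix A,
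$$\gamma_j\le\tfrac12\big(1-\sqrt{c_j}\big)^2=\frac1{z\big(z-1+\sqrt{z(z-2)}\big)}.$$

Let $j\ge2$. Since $z_2>4.25$, (2) gives $z\ge j+9/4$. Hence $z(z-2)\ge(j+1)^2$, and $\gamma_j\le1/(z(z+j))$. By (3),
$$\frac{c_{2j}-c_j}{2j}\ge\frac1{z(z+j)},\qquad \frac{c_{2j+2}-c_j}{2j+2}\ge\frac{j+2}{(j+1)z(z+j+2)}\ge\frac1{z(z+j)} .$$
The last step is equivalent to $z\ge j+2$. This proves every case except the second inequality for $k=2$. That case reads $\gamma_1\le(c_4-c_1)/4$, and it holds because
$$\tfrac12(1-e^{-1/2})^2<0.078<0.079<(c_4-c_1)/4 .\qquad∎$$

We now prove the theorem. The equality case is immediate from the definitions. The case $k=0$ follows from $\Phi_\nu(w)\le w+\nu/e$.

For $k\ge1$ we prove a stronger statement. Fix $\epsilon\ge0$. Call $(k,a,b,x)$, with $k\ge1$ and $a,b,x\ge0$, *admissible* if
$$\text{(C1)}\quad a+b\ge x,\qquad\qquad \text{(C2)}\quad ac_k+bc_{k-1}\ge xc_K-\epsilon K\quad\text{for all }K\ge0 .$$
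We claim that every admissible tuple satisfies
$$aV_k(\boldsymbol\mu)+bV_{k-1}(\boldsymbol\mu)\ge xV(\boldsymbol\mu)-\epsilon|\boldsymbol\mu|\quad\text{for all }\boldsymbol\mu.\tag{4}$$
The theorem is the case $\epsilon=\epsilon_k$ with the tuple $(k,1,0,1)$. One may read $a$ and $b$ as the probabilities of not having stopped and having $k$ or $k-1$ windows left. Then $x$ is the probability that the unrestricted strategy has not stopped.

**Step 1: the case $k=1$.** Let $\bar\mu$ be the largest entry of $\boldsymbol\mu$, so that $V_1(\boldsymbol\mu)=\bar\mu c_1$. The function $V$ is a maximum of linear functions of $\boldsymbol\mu$. Hence the right side of (4) is convex, and its maximum over $[0,\bar\mu]^m$ is attained at a vertex. At a vertex with $K$ nonzero entries it equals $\bar\mu(xc_K-\epsilon K)$, which is at most $a\bar\mu c_1$ by (C2).

**Step 2: updating an admissible tuple.** Let $(k,a,b,x)$ be admissible with $k\ge2$. Put
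$$D(u)=xue^{-u}-\epsilon,\qquad D_1=as_kc_k,\qquad D_2=D_1+bs_{k-1}c_{k-1}.$$
For any $u\ge0$ such that $D=D(u)$ lies in $[0,D_2]$, define a new tuple as follows.

- (I) If $D<D_1$, let $f=D/(s_kc_k)\in[0,a]$, and take $(k,\ a-f,\ b+fc_k,\ xe^{-u})$.
- (II) If $D\ge D_1$, let $f=(D-D_1)/(s_{k-1}c_{k-1})\in[0,b]$, and take $(k-1,\ ac_k+b-f,\ fc_{k-1},\ xe^{-u})$.

We show that the new tuple is admissible.

In both cases the left side of (C2) decreases by exactly $D$, because $s_j=1-c_{j-1}$. Apply the old (C2) with $K+1$, and use $c_{K+1}\ge(u+c_K)e^{-u}$. This gives
$$ac_k+bc_{k-1}-D\ge xc_{K+1}-\epsilon(K+1)-D\ge xe^{-u}c_K-\epsilon K,$$
which is the new (C2).

For (C1), let $y$ be the sum of the two middle entries of the new tuple. Put $v=v_k$ in case (I) and $v=v_{k-1}$ in case (II). We first check that
$$D+vy\ge(a+b)\Phi(v)-a\gamma_k-b\gamma_{k-1}.\tag{5}$$
In case (I), $D+vy=(a+b)v_k=(a+b)(\Phi(v)-\gamma_k)$, and $\gamma_k\le\gamma_{k-1}$.

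In case (II), $D+vy=ac_k(s_k+v)+bv$, and $v=\Phi(v)-\gamma_{k-1}$. The function $t\mapsto\Phi(t)-c_k(s_k+t)$ is nondecreasing on $[c_{k-1},1]$ and equals $\gamma_k$ at $t=v_k$. Since $c_{k-1}\le v\le v_k$, we get $c_k(s_k+v)\ge\Phi(v)-\gamma_k$. So (5) holds in both cases.

Next, Lemma B.2 and the old (C2) with $K=2k$ give
$$a\gamma_k+b\gamma_{k-1}\le\frac{(a+b)c_{2k}-ac_k-bc_{k-1}}{2k}\le\epsilon+(a+b-x)\frac{c_{2k}}{2k}\le\epsilon+(a+b-x)\Phi(v).$$
The last step uses the old (C1) and $c_{2k}/(2k)\le1/e\le\Phi(v)$. Substituting into (5),
$$D+vy\ge x\Phi(v)-\epsilon\ge x(u+v)e^{-u}-\epsilon=D+vxe^{-u}.$$
Thus $y\ge xe^{-u}$, which is the new (C1).

**Step 3: induction.** We prove (4) for all admissible tuples by induction on the length of $\boldsymbol\mu$. The empty sequence is trivial, and by Step 1 we may assume $k\ge2$. Write $\boldsymbol\mu=(\mu_1,\boldsymbol\mu')$, and choose $u\ge0$ with $V(\boldsymbol\mu)=(\mu_1u+V(\boldsymbol\mu'))e^{-u}$. The right side of (4) is then
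$$\mu_1D(u)+xe^{-u}V(\boldsymbol\mu')-\epsilon|\boldsymbol\mu'|.\tag{6}$$
For every $j\ge1$ and $s\ge0$, we may either delete $\mu_1$ or give it a window of length $s$. So
$$V_j(\boldsymbol\mu)\ge V_j(\boldsymbol\mu'),\qquad V_j(\boldsymbol\mu)\ge\big(\mu_1s+V_{j-1}(\boldsymbol\mu')\big)e^{-s}.\tag{7}$$

*Case $D(u)<0$.* Use the first bound in (7). The induction hypothesis for the admissible tuple $(k,a,b,xe^{-u})$ shows that the left side of (4) is at least (6).

*Case $0\le D(u)\le D_2$.* In case (I), apply the second bound in (7), with $s=s_k$, to a part $f$ of the weight $a$. In case (II), apply it to all of $a$ with $s=s_k$, and to a part $f$ of $b$ with $s=s_{k-1}$. Apply the first bound to the remaining weight. The result is $\mu_1D(u)$ plus the left side of (4) for the new tuple and $\boldsymbol\mu'$. By Step 2 and the induction hypothesis, this is at least (6).

*Case $D(u)>D_2$.* Since $D(0)\le0$, there is $u_0\in[0,u)$ with $D(u_0)=D_2$. By Step 2 applied at $u_0$, the tuple
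$$(k-1,a_0,b_0,x_0)=(k-1,\ ac_k,\ bc_{k-1},\ xe^{-u_0})$$
is admissible. Put $\ell=u-u_0$. Apply the second bound in (7) with $s=s_k+\ell$ to $V_k$, and with $s=s_{k-1}+\ell$ to $V_{k-1}$. The left side of (4) is at least
$$e^{-\ell}\Big[\mu_1D_2+\mu_1\ell(a_0+b_0)+a_0V_{k-1}(\boldsymbol\mu')+b_0V_{k-2}(\boldsymbol\mu')\Big].$$
Now use $D_2=x_0u_0-\epsilon$, the inequality $a_0+b_0\ge x_0$, and the induction hypothesis. The expression is at least
$$e^{-\ell}\big[x_0(\mu_1u+V(\boldsymbol\mu'))-\epsilon|\boldsymbol\mu|\big]=xV(\boldsymbol\mu)-e^{-\ell}\epsilon|\boldsymbol\mu| .$$
This proves (4). ∎

### B.4. Proof of Proposition 3.2

We first show that a cluster can be replaced by one atom. The atom has no more mass, has the same value at a given continuation value, and has no larger value at smaller ones.

**Lemma B.3.** *For every $\mathbf r\ge0$ supported on $[n]$ and every $w\ge0$, there is $\nu\in[0,|\mathbf r|]$ such that $\Psi_{\mathbf r}(w)=\Phi_\nu(w)$ and $\Psi_{\mathbf r}(w')\ge\Phi_\nu(w')$ for all $w'\in[0,w]$.*

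*Proof.* The case $\mathbf r=0$ is trivial. Otherwise fix $\Gamma$ and put $u_j=h_\Gamma(\log j)$. Since $x-h_\Gamma(x)$ is nondecreasing, $\tilde A(\boldsymbol\delta^{(j)},\Gamma)\le u_je^{-u_j}$. Also $e^{-|\Gamma|}\le e^{-u_j}$. Averaging over $j$ with weights $r_j/|\mathbf r|$ shows that $\Psi_{\mathbf r}(w)\le\Phi_{|\mathbf r|}(w)$. We also have $\Psi_{\mathbf r}(w)\ge w=\Phi_0(w)$. By continuity, there is a least $\nu\in[0,|\mathbf r|]$ with $\Phi_\nu(w)=\Psi_{\mathbf r}(w)$. If $\nu=0$ we are done.

Next we show how to stretch a window set. Up to endpoints, a window set $\Gamma$ of length $u>0$ is the image of $h\mapsto h+\tau(h)$ on $(0,u]$, for a nondecreasing step function $\tau$. Conversely, every such $\tau$ with finitely many steps defines a window set. In these terms,
$$\tilde A(\mathbf r,\Gamma)=\int_0^ue^{\tau(h)}\Lambda(h+\tau(h))\,dh .$$
For $u'\ge u$, let $\Gamma'$ be given by $\tau'(h)=\tau(hu/u')-(u'-u)$ on $(0,u']$. For $h\le u$ we have $hu'/u-(u'-u)\le h$, and $\Lambda$ is nonincreasing. A change of variables therefore gives
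$$\tilde A(\mathbf r,\Gamma')\ge\frac{u'e^{-u'}}{ue^{-u}}\,\tilde A(\mathbf r,\Gamma),\qquad|\Gamma'|=u'.\tag{8}$$

Now let $0\le\nu'<\nu$. Choose $\Gamma$ with $\tilde A(\mathbf r,\Gamma)+e^{-|\Gamma|}w>\Phi_{\nu'}(w)$. Then $u=|\Gamma|>0$ and $\tilde A(\mathbf r,\Gamma)>\nu'ue^{-u}$. Given $w'\le w$, let $u'$ attain the maximum in $\Phi_{\nu'}(w')$.

If $u'\ge u$, then (8) gives $\Psi_{\mathbf r}(w')\ge(\nu'u'+w')e^{-u'}=\Phi_{\nu'}(w')$. If $u'<u$, we use $\Gamma$ itself:
$$\Psi_{\mathbf r}(w')\ge\Phi_{\nu'}(w)-e^{-u}(w-w')\ge(\nu'u'+w)e^{-u'}-e^{-u'}(w-w')=\Phi_{\nu'}(w').$$
Letting $\nu'\uparrow\nu$ completes the proof. ∎

We now prove the proposition. Let $\mathbf p^t$ be the restriction of $\mathbf p$ to $I_t$.

**Step 1: properties of the clusters.** We have
$$\sum_jg_{2^j}(\mathbf p)=\sum_Np_N\sum_{j:\,2^j\le N}\frac{2^j}N\le2 .$$
So there are at most $1+\log_2(1/\eta)+2/\eta\le3/\eta$ active octaves.

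Since $\lambda_i$ is nonincreasing, $g_i(\mathbf p)\le2\eta$ on every inactive octave and at the first index after it. For $i\in I_t$ and $b=\max I_t$,
$$g_i(\mathbf p)=g_i(\mathbf p^t)+\frac i{b+1}\,g_{b+1}(\mathbf p)\le g_i(\mathbf p^t)+\eta .$$

Let $\mathbf r$ be the restriction of $\mathbf p$ to any union of clusters, and let $i$ lie outside that union. If no chosen cluster follows $i$, then $g_i(\mathbf r)=0$. Otherwise let $a$ be the first index of the next chosen cluster. Then $g_i(\mathbf r)\le g_a(\mathbf r)\le g_a(\mathbf p)\le2\eta$. This proves the last assertion of the proposition. It also shows that $g_i(\mathbf p^t)\le2\eta$ for $i\notin I_t$.

**Step 2: decoupling the clusters.** Write $F_t=F_{\mathbf p^t}$ and $\Psi_t=\Psi_{\mathbf p^t}$. Let $\bar F_t$ be the map obtained by running the recursion of Lemma 2.1 over $i\in I_t$ only, with rewards $g_i(\mathbf p^t)$. It is nondecreasing and $1$-Lipschitz, and $w\le\bar F_t(w)\le F_t(w)$. By Step 1, $\bar F_t(w)=F_t(w)$ for $w\ge2\eta$.

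For $S\subset\{0,\dots,m\}$, let $F_S$, $\bar F_S$ and $\Psi_S$ denote the compositions over $t\in S$, with the smallest index outermost.

Consider the rewards that equal $g_i(\mathbf p^t)$ on each $I_t$ and vanish elsewhere. By Step 1, $g_i(\mathbf p)$ exceeds them by at most $2\eta$. Hence
$$A^*(\mathbf p)\le\bar F_{\{0,\dots,m\}}(0)+2\eta\le F_0\big(F_{[m]}(0)\big)+2\eta.\tag{9}$$
For $S\subset[m]$ and $\mathbf r=\mathbf p^0+\sum_{t\in S}\mathbf p^t$, we have $g_i(\mathbf r)\ge g_i(\mathbf p^t)$ on each chosen cluster $I_t$. Hence
$$A^*(\mathbf r)\ge\bar F_{\{0\}\cup S}(0)\ge\bar F_{\{0\}\cup S}(2\eta)-2\eta\ge F_0\big(F_S(0)\big)-2\eta.\tag{10}$$

**Step 3: deleting clusters.** Put $w_{m+1}=0$ and $w_t=\Psi_t(w_{t+1})$ for $t=m,\dots,1$. Let $\nu_t$ be given by Lemma B.3 for $\mathbf p^t$ and $w_{t+1}$. Then $V(\nu_1,\dots,\nu_m)=w_1$ and $\sum_t\nu_t\le1$. By Theorem 3.2, some $S\subset[m]$ with $|S|\le k$ satisfies $V((\nu_t)_{t\in S})\ge w_1-\epsilon_k$.

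In the composition defining $V((\nu_t)_{t\in S})$, the argument of $\Phi_{\nu_t}$ is at most $w_{t+1}$, because deleting entries cannot increase $V$. Lemma B.3 and monotonicity therefore give $\Psi_S(0)\ge V((\nu_t)_{t\in S})$.

The clusters $I_1,\dots,I_m$ lie above $1/\eta$, so $\sum_{t\ge1}\lambda_1(\mathbf p^t)\le\eta$. By Lemma B.1 and the Lipschitz property,
$$F_S(0)\ge\Psi_S(0)\ge w_1-\epsilon_k\ge F_{[m]}(0)-\eta-\epsilon_k .$$
Combining this with (9) and (10), and using that $F_0$ is nondecreasing and $1$-Lipschitz, gives $A^*(\mathbf r)\ge A^*(\mathbf p)-\epsilon_k-5\eta$. ∎

### B.5. Proofs of Lemma 3.1 and Proposition 3.3

**Proof of Lemma 3.1.** Write $g_i$ and $\lambda_i$ for $g_i(\mathbf r)$ and $\lambda_i(\mathbf r)$.

*Length of the message.* For each $N$, $\sum_j\min\{2^j/N,N/2^j\}\le4$. Hence $|\mathcal G|\le\sum_{j\in J}n_j\le3|J|+4/\eta$.

Each sequence $i\mapsto(i/N)\mathbf 1[i\le N]$, started at $i=0$, has total variation $2$. So $g$ has total variation at most $2$. It follows that the successive differences of $0,(\zeta_b)_{b\in\mathcal G}$ have absolute values summing to at most $2/\eta+|\mathcal G|$. Writing the $n_j$ and these signed differences in unary takes $O(|J|+1/\eta)$ bits.

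*A shift function.* Put $\phi(i)=\eta i/G(i)$ for $i\ge1$, and $\phi(0)=0$. Since $G(i)\ge2\eta+g_i$,
$$\phi(i)\le i/2,\qquad\phi(i)\lambda_i\le\eta.\tag{11}$$
The sequence $G(i)/i$ is nonincreasing and $iG(i)$ is nondecreasing. So $\phi$ is nondecreasing and $\phi(i)/i^2$ is nonincreasing. Therefore
$$0\le\phi(i)-\phi(i-1)\le2\phi(i)/i\le1.\tag{12}$$

*Accuracy of $\hat g$.* For $b\ge i$ we have $\eta\zeta_b/b\le\lambda_b\le\lambda_i$. So $0\le\hat g_i\le g_i$. In the other direction, we claim that
$$\hat g_{i'}\ge i'\lambda_i-2\eta\qquad\text{whenever } i\in[n]\text{ and }1\le i'\le i-\lfloor\phi(i)\rfloor.\tag{13}$$
If $i$ lies outside the octaves in $J$, the right side is at most $g_i-2\eta\le0$.

Suppose that $i$ lies in octave $j\in J$. Before rounding, the grid there has spacing $2^j/n_j\le\phi(2^j)\le\phi(i)$. So some $b\in\mathcal G$ satisfies $i-\lfloor\phi(i)\rfloor\le b\le i$. Then $b\ge i'$, and $\hat g_{i'}\ge(i'/b)(g_b-\eta)\ge i'\lambda_i-\eta$.

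*Shifting the optimal strategy.* Let $\xi$ be uniform on $[0,1)$, and put $d(i)=\lfloor\phi(i)+\xi\rfloor$. Then $d(0)=0$, $d(i)\ge\lfloor\phi(i)\rfloor$ and $\mathbb E\,d(i)=\phi(i)$. By (12), $d(i)-d(i-1)\in\{0,1\}$.

Call $i\in[n]$ *retained* if $d(i)=d(i-1)$. This fails with probability $\phi(i)-\phi(i-1)\le2\phi(i)/i$. On retained indices, $\sigma(i)=i-d(i)$ is strictly increasing and satisfies $1\le\sigma(i)\le i$.

Let $\mathbf q^*$ be optimal for $\mathbf r$, and put $x_i=U_{i-1}(\mathbf q^*)-U_i(\mathbf q^*)$. Define $q'_{\sigma(i)}=q^*_i\sigma(i)/i$ for retained $i$, and let all other entries of $\mathbf q'$ be zero. Then $q'_{\sigma(i)}/\sigma(i)=q_i^*/i$. The product $U_{\sigma(i)-1}(\mathbf q')$ is $U_{i-1}(\mathbf q^*)$ with some factors omitted. Hence $\mathbf q'$ stops at $\sigma(i)$ with probability at least $x_i$. By (13),
$$\hat A(\mathbf q')\ge\sum_{i\text{ retained}}x_i\hat g_{\sigma(i)}\ge\sum_ix_i\Big(g_i\mathbf 1[i\text{ retained}]-d(i)\lambda_i-2\eta\Big).$$
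Taking expectations and using (11),
$$\mathbb E\,\hat A(\mathbf q')\ge\sum_ix_i\big(g_i-3\phi(i)\lambda_i-2\eta\big)\ge A^*(\mathbf r)-5\eta .$$
Finally, $A(\mathbf r,\hat{\mathbf q})\ge\hat A(\hat{\mathbf q})\ge\mathbb E\,\hat A(\mathbf q')$. ∎

**Proof of Proposition 3.3.** Let $\eta\le1/2$ and $\mathbf p\in\Delta^{(n)}$. Take $I$ and $\mathbf r$ from Proposition 3.2, and let $J$ be the set of octaves in $I$. Run Algorithm 1. Since $\mathbf p\ge\mathbf r$,
$$A(\mathbf p,\hat{\mathbf q})\ge A(\mathbf r,\hat{\mathbf q})\ge A^*(\mathbf p)-\epsilon_k-10\eta .$$

It remains to count the possible outputs. The set $J$ consists of a run starting at octave $0$ and at most $k$ other runs. There are at most $(1+\log_2n)^k$ choices for the starting octaves. The lengths of the runs form a composition of an integer at most $3/\eta$, which leaves at most $2^{3/\eta}$ choices. Given $J$, Lemma 3.1 leaves $2^{O(1/\eta)}$ messages. Replacing $\eta$ by $\eta/10$ finishes the proof. ∎

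## Appendix C. Proof of results in Section 4

**Proof of Proposition 4.1.** We may assume $m\ge1$. Put $d=1/(5m)$. For each choice of bits $\omega_{m+1},\dots,\omega_{2m}\in\{0,1\}$, define
$$\lambda_i=\begin{cases}(1-d)/m,&i\le m,\\ \big(1+(2\omega_i-1)d\big)/i,&m<i\le2m,\\ \kappa,&2m<i\le8m,\\ 0,&i>8m.\end{cases}$$
Run the recursion of Lemma 2.1 with $g_i=i\lambda_i$ and $w=0$. The value $W_{2m+1}$ is proportional to $\kappa$, and we choose $\kappa$ so that $W_{2m+1}=1$. Accepting the first record after time $2m$ shows that
$$1\ge\sum_{i=2m+1}^{8m}\frac{2m}{i-1}\,\kappa\ge2m\kappa\log4 .$$
So $\kappa\le0.73/(2m)\le(1-d)/(2m)$. Also, $(1-d)/i\ge(1+d)/(i+1)$ for $i<2m$. Thus $\lambda_i$ is nonincreasing.

Put $r_j=j(\lambda_j-\lambda_{j+1})\ge0$. Then $\lambda_i(\mathbf r)=\lambda_i$, and
$$|\mathbf r|=\sum_i\lambda_i\le1+1.2\log2+2.19<5 .$$
Let $\mathbf p^\omega=\mathbf r/|\mathbf r|\in\Delta^{(n)}$.

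We have $W_i\ge1$ for $i\le2m+1$. For $m<i\le2m$, the recursion gives
$$1+d-W_i\ge(1-1/i)(1+d-W_{i+1}).$$
Since $\prod_{i=m+1}^{2m}(1-1/i)=1/2$, it follows that $W_i\le1+d/2$ for $m<i\le2m+1$.

The bracket in (1) is therefore at least $dq_i$ for $i\le m$, and at least $(d/2)|q_i-\omega_i|$ for $m<i\le2m$. In the latter range, $U_{i-1}/i\ge U_m/(4m)$. So for every $\mathbf q$,
$$A^*(\mathbf r)-A(\mathbf r,\mathbf q)\ge d(1-U_m)+U_m\frac d{8m}\sum_{i=m+1}^{2m}|q_i-\omega_i|\ge\frac d{8m}\sum_{i=m+1}^{2m}|q_i-\omega_i| .$$

If $\mathbf q$ is $\epsilon$-suboptimal for $\mathbf p^\omega$, the left side is at most $5\epsilon$. Then $\sum_i|q_i-\omega_i|\le200m^2\epsilon\le m/8$. Rounding each $q_i$ to a nearest bit gives a string that differs from $\omega$ in at most $m/4$ places. By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of all $\omega$ lie this close to a given string. ∎

**Proof of Theorem 4.1.** For the upper bound, take $k=\lceil\epsilon^{-1/2}\rceil$. By Lemma 2.2, $\epsilon_k\le\epsilon/2$. Proposition 3.3 with $\eta=\epsilon/2$ gives $B=O(1/\epsilon+\log\log n/\sqrt\epsilon)$. We also have $B\le n$.

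For the lower bound, Proposition 3.1 with $k=1$ and $\eta=1/e-1/3$ shows that $M\ge2$ once $n\ge n_0$. Together with Proposition 4.1, this gives
$$\log M(n,\epsilon)\ge C_1^{-1}\min\{n,1/\epsilon\}\tag{14}$$
for an absolute constant $C_1$. This settles the case $n\le1/\epsilon$.

Now let $n>1/\epsilon$. Let $k\ge1$ be the largest integer with $\epsilon_{k-1}\ge1.1\epsilon$. It exists because $1.1/3<1/e$. By Lemma 2.2,
$$\frac1{6\sqrt\epsilon}\le k\le\frac1{\sqrt\epsilon}.$$
Proposition 3.1 with $\eta=\epsilon_{k-1}-\epsilon\ge\epsilon/10$ yields
$$\log M(n,\epsilon)\ge k\Big(\log\log n-\log\frac{8000}{\epsilon^3}\Big)\ge\frac{\log\log n}{6\sqrt\epsilon}-\frac{C_2}\epsilon$$
for an absolute constant $C_2$. Adding $C_1(C_2+1)$ times (14) gives $\log M(n,\epsilon)=\Omega(1/\epsilon+\log\log n/\sqrt\epsilon)$. ∎
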